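# Second order adaptation in partial linear models: a short proof and two corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golubev and Härdle (2000) estimate the parametric part of a Gaussian partial linear model by penalized least squares, selecting the smoother from a finite family on a subsample of size $n/\log^{1+\kappa}n$. Their main theorem states that the second order risk equals that of the best smoother in the family up to a factor $1+o(1)$. We show that the statement needs two corrections, and we give a short proof of the corrected theorem under their assumptions. First, there is an additive remainder, which is negligible when the oracle's second order risk is of larger order than $n^{-1}\log^{3+2\kappa}n$. Second, the risk is computed on an observable design event of overwhelming probability. For Pinsker and spline smoothers with a bounded design density, this event is not needed.

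## 1 Introduction

Consider the observations

$$Y_i=\theta^TZ_i+m(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

The parameter of interest is $\theta\in\mathbf R^d$. The vectors $Z_i$ are deterministic and form a $d\times n$ matrix $Z$ of rank $d$. The $X_i$ are i.i.d. with a strictly positive density $q$ on $[0,1]$. The $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with known $\sigma>0$, and are independent of the $X_i$.

Root-$n$ estimation of $\theta$ goes back to Heckman (1986) and Speckman (1988). The amount of smoothing affects only the second order term of the risk, which Linton (1995) used for bandwidth choice. Golubev and Härdle (2000), cited below as GH, proposed a data-driven choice with a second order oracle property. Related results for a shift parameter in white noise are due to Dalalyan, Golubev and Tsybakov (2006) and Dalalyan (2005). Our comparisons concern the discussion paper GH. We have not consulted the journal article, Golubev and Härdle (2002), whose statement may differ.

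We keep the setting of GH. For an integer $\beta\ge1$, the nuisance function satisfies

$$\int_0^1[m^{(\beta)}]^2\le L,\qquad \int_0^1qm=0,\qquad \|m\|_q\le M, \tag{2}$$

where $\|\cdot\|_q$ is the norm of $\mathbf L^2(q)$. The orthonormal basis $\psi_0=1,\psi_1,\dots$ of this space starts with the orthonormal polynomials of degree less than $\beta$. It continues with the eigenfunctions of $(-1)^\beta\psi^{(2\beta)}=\lambda q\psi$ under natural boundary conditions. As in GH, we take as given that the $\psi_k$ are uniformly bounded and that $\lambda_k\asymp k^{2\beta}$ for $k\ge\beta$. Then $m=\sum_{k\ge1}\nu_k\psi_k$ with $\sum_{k\geq\beta}\lambda_k\nu_k^2\le L$. By the Cauchy–Schwarz inequality, $\sum|\nu_k|$ is bounded uniformly over the class (2).

A smoother is a matrix $H=\mathrm{diag}(h_1,h_2,\dots)$ with $0\le h_k\le1$. The corresponding fit to the first $s$ observations minimizes over $(\theta,u)$

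$$\sum_{i\le s}\Big(Y_i-\theta^TZ_i-\sum_{k\ge1}u_k\psi_k(X_i)\Big)^2+s\sum_{k\ge1}(h_k^{-1}-1)u_k^2, \tag{3}$$

with $u_k=0$ when $h_k=0$. The second order risk is governed by the integrated mean square error

$$R(H)=\sum_{k\ge1}(1-h_k)^2\nu_k^2+\frac{\sigma^2}{n}\operatorname{tr}H^2 .$$

As in formulas (4) and (10) of GH, the constant $\psi_0$ is not fitted. Counting it in the trace would add $\sigma^2/n$ to $R(H)$ and affect none of our conclusions.

GH expand the inverse of the normal matrix to second order and estimate the resulting terms in seven lemmas. We know of no other proof. Ours uses three observations instead.

1. The first order error is exactly independent of the rest of the error, so the cross term vanishes. This is the invariance argument of Kackar and Harville (1984) for mixed models.
2. After a rescaling, the normal matrix is close to the identity, and every design quantity we need is a sum of independent terms. This representation is familiar from random design ridge regression (Caponnetto and De Vito, 2007; Hsu, Kakade and Zhang, 2014).
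3. Given the design, the selection criterion is a Gaussian quadratic form with an explicit mean, as in the analysis of Mallows' criterion by Li (1986) and Kneip (1994).

The only substantial tools in the proof of the theorem are Bernstein's inequality and Gaussian tail bounds.

## 2 The adaptive estimator

Fix $\kappa>0$ and put

$$\ell=\log n,\qquad N=\lfloor n/\ell^{1+\kappa}\rfloor,\qquad \alpha=N/n .$$

We call the first $N$ observations the pilot sample. Let $U=U(H)$ be the hat matrix of (3) for $s=N$. The rule of GH selects the minimizer $H^*$, over a finite family $\mathcal H$, of

$$J(H)=|(I-U)(Y_1,\dots,Y_N)^T|^2+2\sigma^2\operatorname{tr}U-(1-\alpha)\sigma^2\operatorname{tr}U^2 . \tag{4}$$

Ties are broken in a fixed order. The estimator $\theta^*$ is obtained from (3) with $s=n$ and $H=H^*$.

We assume that, for a constant $C_0$ and all $H\in\mathcal H$,

$$\#\mathcal H\le C_0n,\qquad \operatorname{tr}H\le C_0(1+\operatorname{tr}H^2),\qquad (\operatorname{tr}H)^2\le C_0n/\ell, \tag{5}$$

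$$Z_i^T(ZZ^T)^{-1}Z_i\le C_0/n\quad\text{for } i\le N. \tag{6}$$

The assumptions of GH on $\mathcal H$, namely the cardinality bound and their (19), contain (5). Their condition (20) implies (6) with $C_0=2C_Z^2$.

Write

$$\Delta=(ZZ^T)^{1/2}(\theta^*-\theta),\qquad R_*=\min_{H\in\mathcal H}R(H).$$

Theorem 3 of GH asserts that, uniformly over the class (2),

$$\mathbf E\,\Delta\Delta^T=\sigma^2I+R_*\,[I+o(1)]. \tag{7}$$

In this generality (7) is false, as Proposition 2 below shows. To state the correct version, put

$$\varepsilon=\ell^{-\min(\kappa,1)/2},\qquad \rho=\frac{n\ell}{N^2}\sim\frac{\log^{3+2\kappa}n}{n}.$$

With $\Psi_{ki}=\psi_k(X_i)$, define also

$$\gamma=\min_{H\in\mathcal H}\ \inf_{\theta\ne0,\;u}\ \frac{|Z^T\theta+\Psi^Tu|^2+n\sum_k(h_k^{-1}-1)u_k^2}{|Z^T\theta|^2}.$$

This number depends only on the design. It is the smallest fraction of the information $ZZ^T$ that remains after the nuisance function is fitted.

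**Theorem 1.** *Assume (5) and (6) in the Gaussian model (1), and let $\Omega=\{\gamma\ge1/2\}$. If $\mathbf E\gamma^{-2}\le n^{C_1}$ for a constant $C_1$, then $\Omega$ may instead be the whole sample space. For every fixed $D$ we have $\mathbf P(\Omega)=1-O(n^{-D})$. For all large $n$, uniformly in $\theta$ and in $m$ satisfying (2),*

$$\big\|\mathbf E[\Delta\Delta^T;\Omega]-(\sigma^2+R_*)I\big\|\le C\big(\varepsilon R_*+\sqrt{\rho R_*}+\rho\big). \tag{8}$$

*In particular, $\mathbf E[\Delta\Delta^T;\Omega]=\sigma^2I+R_*[I+o(1)]$ whenever $R_*/\rho\to\infty$.*

The last condition holds when $R_*$ has the nonparametric order $n^{-2\beta/(2\beta+1)}$. It holds uniformly over (2) when $\min_{\mathcal H}\operatorname{tr}H/\log^{3+2\kappa}n\to\infty$.

**Proposition 1.** *Assume (5). If $q$ is bounded and $h_k\le1-n^{-C_0}$ for all $k\ge\beta$ and $H\in\mathcal H$, then $\mathbf E\gamma^{-2}\le n^{C_1}$ for some $C_1$ and all large $n$.*

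This covers the Pinsker filters $h_k=[1-(k/w)^\beta]_+$ with $w\le n$. It also covers the splines $h_k=(1+\mu\lambda_k)^{-1}$, because (5) forces $\mu\lambda_n\ge1$.

The next proposition shows that neither correction can simply be omitted. Let $\Pi_w$ be the projection smoother $h_k=\mathbf 1\{k\le w\}$.

**Proposition 2.** *Let $d=\beta=1$ and $Z_i\equiv1$. Both of the following examples satisfy all assumptions of Theorem 3 of GH.*

*(a) Let $q\equiv1$, $m=0$ and $\mathcal H=\{0,\Pi_w\}$ with $w=\lfloor\alpha^{-2}\rfloor$. Then $R_*=0$, but for some $c>0$ and all large $n$,*
$$\mathbf E[\Delta^2;\gamma\ge1/2]\ge\sigma^2+c\,n^{-1}\log^{2+2\kappa}n .$$

*(b) There is a strictly positive, unbounded density $q$ for which $\mathcal H=\{\Pi_1\}$ gives $\mathbf E\Delta^2=\infty$ for all large $n$.*

**Remark 1.** The two failures can be located in the argument of GH. The criterion (4) targets a variance term $\alpha\sigma^2\operatorname{tr}H^2$, and errors of size $o(1)\operatorname{tr}H$ need not be negligible against it. Also, the a priori bound that opens the proof of their Lemma 2 lacks a factor $\gamma^{-1/2}$; compare (14) below.

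**Remark 2.** If $\theta^*$ is replaced by $(ZZ^T)^{-1}ZY$ when $\gamma<1/2$, then (8) holds for the unrestricted risk under (5) and (6) alone. Indeed, the normalized error of the substitute has fourth moment $O(n^2)$. For the unmodified estimator, we leave open whether boundedness of $q$ suffices to remove $\Omega$ for projection smoothers. We also leave open the factor $\log n$ between $\rho$ and the lower bound in Proposition 2(a).

## 3 Proof of Theorem 1

Throughout, $n$ is large and $D$ is a sufficiently large fixed number. The constants in $\lesssim$ and $O(\cdot)$ depend only on $d,\sigma,\beta,q,L,M,\kappa,C_0,C_1,D$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Matrix remainders are in operator norm. A function and the vector of its values at the design points are denoted by the same letter.

We use two standard results.

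*Bernstein's inequality* (Tropp, 2015, Theorem 7.3.1; see also Minsker, 2017). Let $S_i$ be independent centered random matrices with $\|S_i\|\le\omega$. Suppose that $\sum\mathbf ES_iS_i^T$ and $\sum\mathbf ES_i^TS_i$ have norm at most $v$ and trace at most $\tau v$, where $\tau\ge1$. Then, for $x\ge\sqrt v+\omega/3$,

$$\mathbf P\Big\{\Big\|\sum S_i\Big\|>x\Big\}\le12\tau\exp\Big(-\frac{x^2}{2v+2\omega x/3}\Big).$$

The bound is free of the dimension, so it extends to operators on $\mathbf l_2$ by truncation. One may always take $v\geq\sum\mathbf E\|S_i\|_2^2$ and $\tau=1$.

*Gaussian tails* (Laurent and Massart, 2000, Lemma 1, for the quadratic form). For a vector $f$, a matrix $B\succeq0$ and $x>0$, each of the following fails with probability at most $2e^{-x}$:

$$|f^T\xi|\le\sigma|f|\sqrt{2x},\qquad |\xi^TB\xi-\sigma^2\operatorname{tr}B|\le2\sigma^2\big(\|B\|_2\sqrt x+\|B\|x\big).$$

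We now rescale the problem. For $H\in\mathcal H$ put

$$\phi=(\sqrt{h_k}\,\psi_k)_{k\ge1},\qquad r=\sum_k(1-h_k)\nu_k\psi_k,\qquad t=1+\operatorname{tr}H,\qquad a^2=R(H)+\rho .$$

At a random design point, $\phi$ and $r$ are centered and $\mathbf E\phi\phi^T=H$. Moreover $\sup_x|\phi(x)|^2\lesssim t$ and $\sup_x|r(x)|\lesssim1$. With $\eta=n^{-1/5}$, the definitions and (5) give

$$\frac tn\lesssim a^2,\qquad \frac{t^2}n\lesssim\varepsilon^2,\qquad \alpha\ell\le\varepsilon^2\le1,\qquad \frac{\ell^2}N\le\rho,\qquad \ell\sqrt{\frac tN}\lesssim\eta,\qquad \eta\ell\lesssim\alpha. \tag{9}$$

Consider the first $s$ observations, $s\in\{N,n\}$. Let $A$ have rows $\phi(X_i)^T/\sqrt s$. Let the columns of $V$ be an orthonormal basis of the span of the $d$ regressors in $\mathbf R^s$, and put $P=VV^T$. For $s=n$ we choose $V=Z^T(ZZ^T)^{-1/2}$. The rows $z_i^T$ of $V$ satisfy $\sum|z_i|^2\le d$. For $s=n$, condition (6) says that $|z_i|^2\lesssim1/n$ when $i\le N$. Define

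$$W=A^TV=\frac1{\sqrt s}\sum_{i\le s}\phi(X_i)z_i^T,\qquad g=\frac1{\sqrt s}\sum_{i\le s}\big[\phi(X_i)r(X_i)-\mathbf E\phi r\big],$$

$$T=A^T(I-P)A+I-H=I+(A^TA-H)-WW^T .$$

Substitute $u=H^{1/2}b/\sqrt s$ in (3) and minimize over $\theta$. What remains is

$$|(I-P)(Y-Ab)|^2+b^T(I-H)b .$$

Its minimizers solve $T\hat b=A^T(I-P)Y$, and they exist because $T-I$ is compact. The vector $b^\circ=\sqrt sH^{1/2}\nu$ satisfies $Ab^\circ=m-r$ and $(I-H)b^\circ=\sqrt s\,\mathbf E\phi r$. Subtracting $Tb^\circ$ from the normal equation gives the exact identity

$$T(\hat b-b^\circ)=g-WV^Tr+A^T(I-P)\xi. \tag{10}$$

For $s=n$, a prime marks the rows or summands with $i\le N$, and a double prime those with $i>N$. Thus $W=W'+W''$ and $g=g'+g''$.

**Lemma 1.** *There is an event $G_0$, determined by the design, with $\mathbf P(G_0^c)\le n^{-D}$, on which the following hold for all $H\in\mathcal H$:*

$$\|A^TA-H\|+\|W\|\lesssim\eta,\qquad |V^Tr|\lesssim\ell\qquad(s=N,n), \tag{11}$$

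$$|g|\lesssim\sqrt{t\ell}\,a,\qquad \big||r|^2/N-\|r\|_q^2\big|\lesssim\sqrt\rho\,a\qquad(s=N), \tag{12}$$

$$|V'^Tr'|\lesssim\varepsilon a,\qquad \|W'\|\lesssim\varepsilon\sqrt{t/n}\qquad(s=n). \tag{13}$$

*On this event $\|A\|\le2$, $T^{-1}=I+O(\eta)$ and $\gamma\ge1/2$.*

*Proof.* Each quantity is a sum of independent centered terms. Up to constants, the parameters in Bernstein's inequality are as follows.

| sum | $v$ | $\omega$ |
|---|---|---|
| $A^TA-H$ | $t/s$ | $t/s$ |
| $W$ | $t/s$ | $\sqrt{t/s}$ |
| $V^Tr$ | $1$ | $1$ |
| $g$, for $s=N$ | $t\Vert r\Vert_q^2$ | $\sqrt{t/N}$ |
| $\sum_{i\le N}[r^2(X_i)-\Vert r\Vert_q^2]$ | $N\Vert r\Vert_q^2$ | $1$ |
| $V'^Tr'$ | $\alpha\Vert r\Vert_q^2$ | $1/\sqrt n$ |
| $W'$ | $\alpha t/n$ | $\sqrt t/n$ |

The first row uses $\mathbf E(\phi\phi^T-H)^2\preceq CtH$ and has $\tau=t$. The other rows have $\tau=1$. By a union bound over $\mathcal H$, all these sums are $O(\sqrt{v\ell}+\omega\ell)$ outside an event of probability $n^{-D}$. Now (11)–(13) follow from (9) and $\|r\|_q+\sqrt{\ell/N}\le2a$.

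The claims about $A$ and $T$ follow from (11). Finally, for $s=n$, $\gamma$ is the infimum over $H$, $b$ and unit vectors $y$ of

$$|Vy+Ab|^2+b^T(I-H)b=1+2y^TW^Tb+b^T(I+A^TA-H)b\ge1-O(\eta^2).\qquad\square$$

The next lemma expresses the risk of $\theta^*$ through the selected smoother.

**Lemma 2.** $\ \mathbf E[\Delta\Delta^T;\Omega]=\big(\sigma^2+\mathbf ER(H^*)\big)I+O\big(\varepsilon\,\mathbf Ea^2(H^*)\big)$.

*Proof.* Take $s=n$. Errors of order $1/n$ are harmless, since $\varepsilon\rho\ge1/n$.

*Step 1: the first order term splits off.* The vector $(V\Delta+A\hat b,\,(I-H^*)^{1/2}\hat b)$ is an orthogonal projection of $(m+\xi,0)$. Hence

$$\gamma|\Delta|^2\le|m+\xi|^2,\qquad\text{and so}\qquad \mathbf E[|\Delta|^4;\Omega]\lesssim n^2\,\mathbf E[\gamma^{-2};\Omega]\le n^C, \tag{14}$$

where the last exponent does not depend on $D$. The normal equation for $\theta$ gives

$$\Delta=V^T\xi+\delta,\qquad \delta=V^T(m-A\hat b).$$

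Adding a vector $Z^Ty$ to $Y$ changes neither the criterion (4) nor the equation for $\hat b$. So $\delta$ is a function of the design and of $(I-P)\xi$, and these are independent of $V^T\xi\sim\mathcal N(0,\sigma^2I)$. Therefore

$$\mathbf E[\Delta\Delta^T;\Omega]=\sigma^2\mathbf P(\Omega)I+\mathbf E[\delta\delta^T;\Omega]. \tag{15}$$

By (14) and the Cauchy–Schwarz inequality, in the last term we may replace $\Omega$ by any $G\subset G_0$ with $\mathbf P(G^c)\le2n^{-D}$, at a cost $O(1/n)$.

*Step 2: decomposition of $\delta$.* On $G_0$ define, for each $H$,

$$\Lambda=W^TT^{-1}A^T(I-P)=W^TA^T+O(\eta\|W\|).$$

The estimate uses $A^TP=WV^T$ and (11). Split $\Lambda=(\Lambda',\Lambda'')$ after column $N$. The matrix $A'$ is $\sqrt\alpha$ times the pilot matrix $A$, so $\|A'\|\le2\sqrt\alpha$. It follows that

$$\|\Lambda'\|\lesssim\sqrt\alpha\,\|W\|,\qquad \Lambda''\Lambda''^T=\Lambda\Lambda^T-\Lambda'\Lambda'^T=W^THW+O(\alpha\|W\|^2). \tag{16}$$

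Let $G$ be the part of $G_0$ on which $|\Lambda'\xi'|\le C\sqrt\ell\,\|\Lambda'\|$ for all $H\in\mathcal H$. For fixed $H$, the matrix $\Lambda'$ depends only on the design. The Gaussian tail bound therefore gives $\mathbf P(G^c)\le2n^{-D}$ for a suitable $C$. Both $G$ and $H^*$ are determined by the design and $\xi'$.

From now on $H=H^*$. By (10), on $G$ we have $\delta=V^Tr-W^T(\hat b-b^\circ)=\delta_1+\delta_2$, where

$$\delta_1=V''^Tr''-\Lambda''\xi'',\qquad \delta_2=V'^Tr'-\Lambda'\xi'-W^TT^{-1}(g-WV^Tr).$$

*Step 3: $\delta_2$ is negligible.* The vector $g'$ is $\sqrt\alpha$ times the pilot vector $g$. So Lemma 1, (9) and (16) give, on $G$,

$$|\delta_2|\lesssim\varepsilon a+\|W\|(\varepsilon+|g|),\qquad \|W\|\lesssim\sqrt{t/n}+\|W''\|,\qquad |g|\lesssim\sqrt t\,a+|g''| .$$

Let $\mathbf E'$ denote expectation given the pilot sample. Under this conditioning $H$ is fixed, and $W''$ and $g''$ are sums of independent centered terms. For such sums in a Hilbert space, expanding the fourth power gives

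$$\mathbf E\Big|\sum S_i\Big|^4\le3\Big(\sum\mathbf E|S_i|^2\Big)^2+\sum\mathbf E|S_i|^4 .$$

Hence

$$\mathbf E'\|W''\|_2^4\lesssim(t/n)^2,\qquad \mathbf E'|g''|^4\lesssim t^2\|r\|_q^4+t^2\|r\|_q^2/n\lesssim t^2a^4. \tag{17}$$

By the Cauchy–Schwarz inequality and (9),

$$\mathbf E'[|\delta_2|^2;G]\lesssim\varepsilon^2a^2+\frac tn(\varepsilon^2+ta^2)\lesssim\varepsilon^2a^2. \tag{18}$$

*Step 4: $\delta_1$ produces $R(H^*)$.* Integrate first over $\xi''$. By (16) and (13), on $G$,

$$\mathbf E[\delta_1\delta_1^T\mid X,\xi']=F+O\big(\varepsilon(a^2+\|W''\|^2)\big),$$

where

$$F=(V''^Tr'')(V''^Tr'')^T+\sigma^2W''^THW''.$$

The summands of $V''^Tr''$ and $W''$ are conditionally independent and centered, and $\mathbf E'\phi(X_n)^TH\phi(X_n)=\operatorname{tr}H^2$. Thus

$$\mathbf E'F=\Big(\|r\|_q^2+\frac{\sigma^2}n\operatorname{tr}H^2\Big)\sum_{i>N}z_iz_i^T=R(H)\,[I+O(\alpha)].$$

Since $\|F\|\lesssim n$ everywhere, $\mathbf E[F;G^c]=O(1/n)$. Using (17), we obtain

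$$\mathbf E[\delta_1\delta_1^T;G]=\mathbf ER(H^*)\,I+O(\varepsilon\,\mathbf Ea^2).$$

In particular $\mathbf E[|\delta_1|^2;G]\lesssim\mathbf Ea^2$. By (18) and the Cauchy–Schwarz inequality, the terms of $\mathbf E[\delta\delta^T;G]$ containing $\delta_2$ are $O(\varepsilon\,\mathbf Ea^2)$. Now apply (15). $\square$

**Proof of Theorem 1.** The bound on $\mathbf P(\Omega)$ is in Lemma 1. It remains to compare $R(H^*)$ with $R_*$. Take $s=N$ and work on $G_0$, where

$$U=P+(I-P)AT^{-1}A^T(I-P),\qquad 0\preceq U\preceq I .$$

With $B=2U-U^2$, expanding the square in (4) gives

$$J(H)-|\xi|^2=|(I-U)m|^2+\alpha\sigma^2\operatorname{tr}U^2+2\xi^T(I-U)^2m-(\xi^TB\xi-\sigma^2\operatorname{tr}B). \tag{19}$$

For the first term, (10) with $\xi=0$ yields

$$(I-U)m=(I-P)\big[r-AT^{-1}(g-WV^Tr)\big].$$

This vector differs from $r$ by $O(|V^Tr|+|g|)=O\big(\sqrt N(\sqrt\rho+\eta a)\big)$. By (12),

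$$|(I-U)m|^2/N=\|r\|_q^2+O(\sqrt\rho\,a+\eta a^2). \tag{20}$$

For the second term, put $\Gamma=A^T(I-P)A$. Both $\Gamma$ and $T^{-1}\Gamma T^{-1}$ equal $H+O(\eta)$. Also $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le\|A\|_2^2\lesssim t$. Therefore

$$\operatorname{tr}U^2=\operatorname{tr}P+\operatorname{tr}(T^{-1}\Gamma T^{-1}\Gamma)=\operatorname{tr}(H\Gamma)+O(1+\eta t)=\operatorname{tr}H^2+O(1+\eta t). \tag{21}$$

For the last two terms, (20) and (21) give $|(I-U)^2m|\lesssim\sqrt N\,a$ and $\|B\|_2\le2\|U\|_2\lesssim\sqrt n\,a$, while $0\preceq B\preceq I$. Apply the Gaussian tail bounds given the design, with a union bound over $\mathcal H$. Outside an event of probability $n^{-D}$, both terms are $O(\sqrt{n\ell}\,a+\ell)=O(N\sqrt\rho\,a)$.

Dividing (19) by $N$, we conclude that with probability at least $1-2n^{-D}$,

$$\frac{J(H)-|\xi|^2}N=R(H)+O(\sqrt\rho\,a+\eta a^2)\qquad\text{for all }H\in\mathcal H .$$

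Write $a_1=a(H^*)$ and $a_0=(R_*+\rho)^{1/2}\le a_1$. Since $H^*$ minimizes $J$,

$$a_1^2-a_0^2=R(H^*)-R_*\lesssim\sqrt\rho\,a_1+\eta a_1^2 .$$

Division by $a_1+a_0$ gives $a_1-a_0\lesssim\sqrt\rho+\eta a_1$, and hence $a_1\lesssim a_0$. As $R(H)\lesssim1$ always, the exceptional event is negligible, and

$$0\le\mathbf ER(H^*)-R_*\lesssim\sqrt\rho\,a_0+\eta a_0^2 .$$

Substituting this in Lemma 2 proves (8). $\square$

## 4 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Take $s=n$ and put $p=\beta-1$. Let $\Xi$ be the matrix $V$ with the columns $\psi_1(X),\dots,\psi_p(X)$ appended. We have $\|A\|^2\lesssim n$ and $\sum_{k>p}b_k^2\le n^{C_0}b^T(I-H)b$. The triangle inequality and $\|\Xi\|^2\lesssim n$ then give

$$\gamma\ge n^{-C}\lambda_{\min}(\Xi^T\Xi)\ge n^{-C'}\det\Xi^T\Xi .$$

For $p=0$ the determinant equals 1, and we are done.

Let $p\ge1$. By the Cauchy–Binet formula, $\det\Xi^T\Xi$ is at least the square of each maximal minor of $\Xi$. The same formula shows that some $d$ rows of $V$ have a determinant of modulus at least $n^{-d/2}$. Condition on the design points of these rows, and adjoin $p$ further rows with design points $x_1,\dots,x_p$.

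The resulting minor of $\Xi$ is a polynomial of degree at most $p^2$ in $x_1,\dots,x_p$. Its coefficient of $x_1x_2^2\cdots x_p^p$ is, up to sign, the chosen determinant times the leading coefficients of $\psi_1,\dots,\psi_p$. Its supremum on $[0,1]^p$ is therefore at least $cn^{-d/2}$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). For a polynomial $f$ of degree at most $k$ and a set $E\subset[0,1]^p$ of positive measure,
$$\sup_{[0,1]^p}|f|\le(4p/\operatorname{vol}E)^k\sup_E|f| .$$
Since $q$ is bounded, the minor has modulus at most $xn^{-d/2}$ with conditional probability $O(x^{1/p^2})$. Now take $5p^2$ disjoint sets of adjoined rows. They are conditionally independent, so

$$\mathbf P\{\gamma\le n^{-C'-d}x^2\}\lesssim x^5\qquad(x>0).$$

Integrating this bound gives $\mathbf E\gamma^{-2}\lesssim n^{2C'+2d}$. $\square$

**Proof of Proposition 2.** (a) On $G_0$, the pilot hat matrices for $0$ and $\Pi_w$ are nested projections of ranks $1$ and $w+1$. Given the design,

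$$J(\Pi_w)-J(0)=\sigma^2[(1+\alpha)w-\chi_w^2],$$

where $\chi_w^2$ is chi-square with $w$ degrees of freedom. Since $\alpha w\le\sqrt w$ and $w\to\infty$, the central limit theorem shows that $\Pi_w$ is selected with conditional probability at least $1/10$.

For $H=0$ we have $\delta=0$. For $H=\Pi_w$ we have $\delta=-\Lambda\xi$. Given the design, $\Lambda\xi$ is centered normal with variance $\sigma^2\|W\|^2(1+O(\eta))$. A centered normal variable carries a fixed positive fraction of its second moment on every event of probability at least $1/10$. With $W$ computed for $\Pi_w$ and $s=n$, it follows that

$$\mathbf E[\delta^2;G_0]\ge c\,\mathbf E[\|W\|^2;G_0]\ge c'w/n,$$

because $\mathbf E\|W\|^2=w/n$ and $\|W\|^2\lesssim w$ everywhere. Now use (15) and $w\sim\log^{2+2\kappa}n$.

(b) Let $q$ be continuous on $(0,1]$, equal to $c/(x\log^2x)$ on $(0,e^{-2}]$, and constant on $[e^{-2},1]$. This density is nonincreasing, and $\mathbf P\{X_1\le x\}=c/|\log x|$ for $x\le e^{-2}$.

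We first check that the basis has the required properties. For a positive integrable weight, $\lambda_k\asymp k^2$ (Atkinson and Mingarelli, 1987). Following Sonin's classical argument, consider $\psi_k^2+(\psi_k')^2/(\lambda_kq)$, where primes now denote derivatives. Its derivative is $(\psi_k')^2(1/q)'/\lambda_k\ge0$, and $\psi_k'(1)=0$. Hence $|\psi_k|\le|\psi_k(1)|$. On $[e^{-2},1]$ we have $\psi_k(x)=\psi_k(1)\cos(\omega_k(1-x))$ for some $\omega_k$. The normalization $\|\psi_k\|_q=1$ therefore bounds $|\psi_k(1)|$ uniformly in $k$.

The function $\psi_1$ is Lipschitz. Also $\psi_1(0)\ne0$, since $\psi_1'(0)=0$ and $\psi_1\not\equiv0$. If all $X_i\le x$, then

$$\gamma\le\frac1n\sum_i\Big(1-\frac{\psi_1(X_i)}{\psi_1(0)}\Big)^2\le Cx^2 .$$

For $\mathcal H=\{\Pi_1\}$, the estimator is ordinary least squares on the regressors $1$ and $\psi_1$. The conditional variance of $\Delta$ is thus $\sigma^2/\gamma$, and for all $x\le e^{-2}$,

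$$\mathbf E\Delta^2\ge\frac{\sigma^2}{Cx^2}\Big(\frac c{|\log x|}\Big)^n .$$

The right-hand side tends to infinity as $x\to0$. $\square$
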